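\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\rm T}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\sX}{\mathsf X}
\newcommand{\sG}{\mathsf G}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mixed-Norm Regularization with Proportionally Many Tasks:\\ Exact Risk and the Choice of $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ norm is a standard penalty for multi-task regression, and simulations show that the best $q$ depends on the distribution of the coefficients. Comparing values of $q$ requires the exact estimation error. Existing exact theories assume that the number of tasks $k$ is negligible relative to the dimension. They rest on the concentration of $k\times k$ Gram matrices, which fails when $k$ is proportional to the dimension. In this paper, we determine the asymptotic error under Gaussian design when the numbers of samples, features and tasks are all proportional. The result holds for an arbitrary convex penalty on the rows, with an arbitrarily small ridge term in the undersampled case, and it allows correlated tasks and nonzero means. The key step is a Gaussian approximation theorem that needs no concentration of Gram matrices. We then reduce the risk of $\ell_1/\ell_q$-regularization to four scalar equations. For Gaussian coefficients, $q=2$ is optimal at every noise level among all convex row penalties that treat the tasks symmetrically. For other symmetric distributions we find the phase transition for each $1<q<\infty$, together with a moment criterion that tells on which side of $2$ a better $q$ can be found.
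\end{abstract}

\section{Introduction}

Related regression tasks often share their design and their relevant features. With $m$ samples, $n$ features and $k$ tasks, we observe $A\in\R^{m\times n}$ and $Y=AX+Z$, where $X\in\R^{n\times k}$ is unknown and $Z$ is noise. The shared structure is exploited by a convex penalty $r$ on the rows $w_j$ of the estimate:
\begin{equation}\label{eq:problem}
\widehat W=\argmin_{W\in\R^{n\times k}}\ \frac12\|Y-AW\|_F^2+\sum_{j=1}^n r(w_j).
\end{equation}
The main example is $\ell_1/\ell_q$-regularization, which we write with an optional ridge term as
\begin{equation}\label{eq:lq}
r(w)=\lambda k^{1/2-1/q}\|w\|_q+\frac\mu2\|w\|_2^2 .
\end{equation}

Wang, Liu and Ye~\cite{WLY} gave an efficient solver and a safe screening rule for every $q$. They used the solver to compare values of $q$ on a Gaussian design with $m=100$, $n=200$ and $k=50$. The outcome changed with the distribution of the nonzero entries of $X$. They noted that the available theory could not identify the best $q$, and asked for a distribution-specific theory. We develop such a theory in the scaling of their experiment, where $m$, $n$ and $k$ are comparable.

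\subsection{Exact Asymptotic Methods Applicable for (\ref{eq:problem})}

For $k=1$, the limiting error can be computed by approximate message passing (AMP)~\cite{BM} or by the convex Gaussian min-max theorem~\cite{TOH}. For fixed $k>1$, one can use matrix-valued AMP~\cite{JM,Loureiro,CLO} or the Kac--Rice formula~\cite{AMS}. Gaussian min-max theorems for matrix variables have also appeared recently~\cite{MCGMT,MGordon}.

These methods reduce the problem to a few $k\times k$ Gram matrices, which behave as deterministic quantities when $k$ is small. This is no longer so when $k$ is proportional to $m$. Already for white noise, $Z\T Z$ has a nondegenerate Marchenko--Pastur spectrum and is far from its mean. Special penalties escape the difficulty, because the tasks decouple or because random matrix theory applies. We know of no exact result for general row penalties in this regime.

\subsection{Main Contributions}

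\begin{enumerate}
\item We determine the behavior of (\ref{eq:problem}) for all $k=O(n)$ and every convex row penalty (Theorem~\ref{thm:main}). A typical row of $\widehat W$ is distributed as a proximal map applied to the true row plus Gaussian noise. The two $k\times k$ parameters of this description solve the same deterministic equations as for fixed $k$, even though the empirical Gram matrices need not converge to them. The main technical result is Theorem~\ref{thm:clt}. Its idea is that one Gaussian linear combination of the rows of a matrix carries only $O(k)$ units of information, which is too little to detect the fluctuations of the Gram matrix.

\item We apply this result to the choice of $q$. For i.i.d.\ nonzero entries with any law of finite variance, the risk is given by four scalar equations (Theorem~\ref{thm:scalar}). This covers both distributions used in~\cite{WLY}. For Gaussian entries, $q=2$ is optimal among all symmetric convex row penalties (Theorem~\ref{thm:two}). For symmetric laws with finite moments, we obtain the phase transition and the low-noise risk for each $1<q<\infty$ (Theorem~\ref{thm:low}). Some $q<2$ then beats $q=2$ for Laplace entries, and some $q>2$ does so for centered uniform entries (Corollary~\ref{cor:side}).
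\end{enumerate}
Our results are asymptotic and come without rates. When $\lim m/n\le1$ they require a fixed ridge parameter $\mu>0$, which may be arbitrarily small.

\subsection{Related Work}

Mixed norms: Recovery conditions for $q=2$ and $q=\infty$ are given in~\cite{ER,NW}. Inference for the multi-task Lasso with a slowly growing number of tasks is studied in~\cite{BR}. For an unstructured Gaussian map acting on all $nk$ unknowns, phase transitions are described in~\cite{DJM,ALMT}. For a shared design, Dey and Donoho~\cite{DD} observed numerically that the transition of $\ell_1/\ell_2$ follows the minimax risk of block soft thresholding. This risk tends to $2\rho-\rho^2$ as $k\to\infty$, where $\rho$ is the fraction of nonzero rows. They also showed that a nonconvex iteration does better.

Optimal penalties: For one task, low-noise comparisons appear in~\cite{DMM,WMZ}, and lower bounds over all convex penalties in~\cite{CM}. Section~\ref{s:q} follows their approach, and uses the description of symmetric proximal maps in~\cite{Celentano}.

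Proof techniques: Reaching the minimizer by AMP is due to~\cite{BM}, and starting AMP at its fixed point follows~\cite{DM}; see also~\cite{CLO}. Lemma~\ref{lem:split} is an operator form of the cavity method (compare~\cite{CT}), based on the second-order Stein identity~\cite{BZ}. Our basic fields resemble tensor programs~\cite{Yang}, but have $O(n)$ columns. Gaussian limits for low-dimensional projections are classical~\cite{DF}. The information inequality that we use comes from adaptive data analysis~\cite{RZ,XR}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $|v|_S^2=\langle v,Sv\rangle$. The Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The $j$-th row of $F$, as a column vector, is $F_j$, and $\bar q=q/(q-1)$. The Wasserstein distances $\mathcal W_1,\mathcal W_2$ between random vectors refer to their laws. All objects may depend on $n$, and constants may not.

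We use Gaussian concentration and the Gaussian Poincar\'e inequality freely, as well as the following facts.
\begin{itemize}
\item[(F1)] \cite{RZ,XR} Suppose that for each fixed $v$, $f(\omega,v)$ is a centered $c$-Lipschitz function of a standard Gaussian vector $\omega$. Then $|\E f(\omega,V)|\le c\sqrt{2I(\omega;V)}$ for every random $V$, where $I$ is the mutual information.
\item[(F2)] \cite{LL} For every $\beta>0$, a $1$-Lipschitz function on a Euclidean space is uniformly within $\beta$ of a smooth function whose Hessian has operator norm at most $C/\beta$. The constant $C$ is absolute.
\item[(F3)] (Powers--St{\o}rmer) $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2\le\|\Sigma_1-\Sigma_2\|_*$ for $\Sigma_1,\Sigma_2\succeq0$.
\end{itemize}

\section{The Model and Its State Equations}\label{s:model}

We scale the problem so that the rows of $X$ and $Z$ have norms of order one.

\begin{definition}[Regular Vector]
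A random vector $x\in\R^k$ is regular if it is a function of some $\xi\sim N(0,I_{k'})$, $k'=O(n)$, with the following property. For each $\epsilon>0$ there is a constant $K$ such that, for all large $n$,
$$\E|x-f(\Lambda\xi)|^2\le\epsilon$$
for some $k'\times k'$ matrix $\Lambda$ and some $K$-Lipschitz map $f$ with $\|\Lambda\|_F+|f(0)|\le K$.
\end{definition}

Every Gaussian vector with $\E|x|^2=O(1)$ is regular, whatever its mean and covariance. For fixed $k$, every fixed law with a finite second moment is regular. Our main example is
\begin{equation}\label{eq:slab}
x=\beta\,(\sX_1,\dots,\sX_k)/\sqrt k,
\end{equation}
where $\beta\sim{\rm Bernoulli}(\rho)$ and the $\sX_a$ are independent with a fixed law $P$ of finite variance. To see that it is regular, write $\beta$ and $\sX_a$ as functions of independent standard normal variables. Approximate these two functions in $L^2$ by bounded Lipschitz ones, and take $\Lambda={\rm diag}(1,k^{-1/2},\dots,k^{-1/2})$.

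We assume the following throughout.
\begin{itemize}
\item[(A1)] $n\to\infty$, $m/n\to\delta\in(0,\infty)$ and $k=O(n)$. The entries of $A$ are i.i.d.\ $N(0,1/m)$.
\item[(A2)] The rows $x_j$ of $X$ are i.i.d.\ copies of a regular vector $x$. The rows of $Z$ are i.i.d.\ $N(0,\Sigma_0)$, with $\Sigma_0\succ0$ and $\tr\Sigma_0=O(1)$. The matrices $A,X,Z$ are independent.
\item[(A3)] $r:\R^k\to[0,\infty]$ is lower semicontinuous, $r(0)=0$, and $r-\frac\mu2|\cdot|^2$ is convex for a constant $\mu\ge0$. Either $\mu>0$ or $\delta>1$.
\end{itemize}

Given $k\times k$ matrices $\Sigma,S\succ0$, let $h\sim N(0,\Sigma)$ be independent of $x$, and define
$$
\eta(v)=\argmin_w\ \tfrac12|w-v|_S^2+r(w),\qquad e=e(x,h)=\eta(x+h)-x,\qquad B=\E[eh\T]\,\Sigma^{-1}.
$$
We have $\eta(0)=0$, and $\eta$ is firmly nonexpansive:
\begin{equation}\label{eq:firm}
|\eta(v)-\eta(v')|_S^2\le\langle S(v-v'),\eta(v)-\eta(v')\rangle .
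\end{equation}
The \emph{state equations} are
\begin{equation}\label{eq:state}
\delta(\Sigma-\Sigma_0)=\E[ee\T],\qquad \delta(I-S)=B .
\end{equation}

\begin{definition}[Solution]
A sequence $(\Sigma,S)$ is a solution if $\Sigma\succ0$, $\tr\Sigma=O(1)$, $s_0I\preceq S\preceq I$ for a constant $s_0>0$, and
$$\|\delta(\Sigma-\Sigma_0)-\E[ee\T]\|_*\to0,\qquad \|(B-\delta(I-S))\Sigma^{1/2}\|_F\to0 .$$
\end{definition}

\begin{lemma}\label{lem:exist}
There is a solution that satisfies (\ref{eq:state}) exactly. If a group of orthogonal matrices preserves $r$, $\Sigma_0$ and the law of $x$, then $\Sigma$ and $S$ can be chosen to commute with the group.
\end{lemma}

\begin{proof}
By (A3), there is $s_0\in(0,1)$ with $\delta(s_0+\mu)(1-s_0)\ge s_0$. Consider the compact convex set of pairs with $\Sigma\succeq\Sigma_0$, $\tr(\Sigma-\Sigma_0)\le K$ and $s_0I\preceq S\preceq I$ that commute with the group.

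We have $\eta(v)=\nabla f^*(Sv)$, where $f^*$ is the conjugate of $f=r+\frac12|\cdot|_S^2$. Gaussian integration by parts gives $\chi:=BS^{-1}=\E\nabla^2f^*(S(x+h))$, so $0\preceq\chi\preceq(s_0+\mu)^{-1}I$. Hence
$$(\Sigma,S)\mapsto\Big(\Sigma_0+\frac{t}{\delta}\E[ee\T],\ (I+\chi/\delta)^{-1}\Big),\qquad t=\min\{1,K\delta/\E|e|^2\},$$
maps the set continuously into itself. By Brouwer's theorem it has a fixed point, and there $B=\delta(I-S)$.

Let $e^\circ=e(x,0)$, so that $|e^\circ|_S\le|x|$. By (\ref{eq:firm}),
$$\E|e-e^\circ|_S^2\le\E\langle Sh,e\rangle=\delta\tr(S(I-S)\Sigma)\le\delta\tr\Sigma_0+(1-s_0)\E|e|_S^2 .$$
The triangle inequality now bounds $\E|e|^2$ by a constant independent of $K$. Thus $t=1$ if $K$ is a large enough constant.
\end{proof}

\section{Gaussian Approximation for Wide Matrices}\label{s:wide}

In this section we define a class of random matrices that will contain the AMP iterates. We describe how $A$ acts on this class in Section~\ref{ss:split}, and prove the Gaussian approximation in Section~\ref{ss:clt}.

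\subsection{Admissible Fields}

Let $\Xi_1\in\R^{n\times k'}$ and $\Xi_2\in\R^{m\times k}$ be the standard Gaussian matrices that generate $X$ and $Z$ row by row. Let $\Xi_3\in\R^{n\times k}$ be a further independent one. The standard Gaussian vector $\omega$ lists the entries of $\sqrt mA,\Xi_1,\Xi_2,\Xi_3$. The group $\mathfrak S$ of pairs of permutations, one of the samples and one of the features, acts on $\omega$ and preserves its law.

A \emph{multiplier} is one of the matrices $A$, $A\T$, $\Xi_i/\sqrt m$. For a multiplier $M$, let $\bar M$ be its Frobenius projection onto $\{\|\cdot\|_{op}\le C_0\}$. We take the constant $C_0$ so large that $\bar M=M$ except with exponentially small probability. Note that $\bar M$ is an $m^{-1/2}$-Lipschitz function of $\omega$.

A \emph{field} is a square-integrable random matrix $F(\omega)$ with $O(n)$ columns, whose rows are indexed by the samples or by the features. We put
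$$(F,F')=\frac1m\E\langle F,F'\rangle,\qquad \tn F^2=(F,F),\qquad \Gamma(F)=\frac1m\E[F\T F],$$
and write $F\approx F'$ if $\tn{F-F'}\to0$. By the Cauchy--Schwarz inequality,
$$\|\Gamma(F)-\Gamma(F')\|_*\le\tn{F-F'}\,(\tn F+\tn{F'}).$$

\begin{definition}[Basic and Admissible Fields]
A field is basic if it is built in a fixed number of steps of the following kinds:
\begin{itemize}
\item[(a)] form $\bar MF$, where $M=\Xi_i/\sqrt m$ and $F$ is deterministic with $\|F\|_F=O(\sqrt m)$;
\item[(b)] form $\bar MF$, where $M\in\{A,A\T\}$ and $F$ was built earlier;
\item[(c)] apply to earlier fields a deterministic $\mathfrak S$-equivariant map $\Theta$ that is $O(1)$-Lipschitz in the Frobenius norm and has $\|\Theta(0)\|_F=O(\sqrt m)$.
\end{itemize}
A field $F$ is admissible if for each $\epsilon>0$ there is a basic $F'$ with $\limsup_n\tn{F-F'}\le\epsilon$.
\end{definition}

Admissible fields are closed under (b) and (c). By (A2), $X$ and $Z$ are admissible.

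\begin{lemma}\label{lem:basic}
A basic field $F$ is equivariant and $O(1)$-Lipschitz in $\omega$. It satisfies $\|F\|_F^2=O(m)$, and its Jacobian in $\omega$ satisfies $\|\nabla F\|_F^2=O(m)$ almost everywhere.
\end{lemma}

\begin{proof}
Step (c) preserves the four properties. For a product, $d(\bar MF)=\bar M\,dF+(d\bar M)F$. The last term is the composition of $d\bar M$, which has operator norm at most $m^{-1/2}$, with the linear map $N\mapsto NF$. This map has operator norm $O(\sqrt m)$ and Frobenius norm $O(m)$. The claims follow by induction.
\end{proof}

\subsection{Decomposing the Design}\label{ss:split}

Let $\E_i$ integrate out the $i$-th row of $A$, and let $\E^j$ integrate out its $j$-th column $a_j$. Let $\widetilde\E^j$ integrate out both $a_j$ and the $j$-th row of $\Xi_1$. For a field $F$ indexed by features and a field $U$ indexed by samples, define
$$(\cC F)_i=\sum_jA_{ij}\,\E_iF_j,\qquad(\cD U)_j=\sum_iA_{ij}\,\E^jU_i=(\E^jU)\T a_j .$$
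These linear operators act on each column separately. Direct calculation gives
\begin{equation}\label{eq:ops}
\|\cC\|\le1,\qquad\|\cD\|\le\sqrt{n/m},\qquad\cC^*\cC=\frac1m\sum_i\E_i,\qquad\cD^*F=\sum_j\E^j[a_jF_j\T].
\end{equation}
Both adjoints vanish on fields that do not depend on $A$.

\begin{lemma}\label{lem:split}
Every admissible field $F$ satisfies
\begin{equation}\label{eq:influence}
\frac1m\sum_i\tn{F-\E_iF}^2\to0,\qquad\frac1n\sum_j\tn{F-\E^jF}^2\le\frac1n\sum_j\tn{F-\widetilde\E^jF}^2\to0 .
\end{equation}
For admissible $F$ and $U$, indexed by features and samples respectively,
$$\bar AF\approx\cC F+\cD^*F,\qquad\bar A\T U\approx\cD U+\cC^*U,\qquad\cC^*\cC F\approx F .$$
\end{lemma}

\begin{proof}
All the operators involved are uniformly bounded, so we may assume that the fields are basic. We may then replace $\bar A$ by $A$. The Poincar\'e inequality gives $\sum_i\E\|F-\E_iF\|_F^2\le\E\|\nabla F\|_F^2=O(m)$, and likewise for $\widetilde\E^j$. This proves (\ref{eq:influence}), and $\cC^*\cC F\approx F$ follows from (\ref{eq:ops}).

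Let $g_{ij}=\sqrt mA_{ij}$, let $\partial_{ij}$ be the derivative in $g_{ij}$, and let $\partial_{ij}^*=g_{ij}-\partial_{ij}$ be its adjoint. Put
$$(\cC_0F)_i=m^{-1/2}\sum_j\partial_{ij}^*F_j,\qquad(\cD_0U)_j=m^{-1/2}\sum_i\partial_{ij}^*U_i .$$
On polynomials in $g$ we have exactly $A=\cC_0+\cD_0^*$ and $A\T=\cD_0+\cC_0^*$. Moreover,
$$(\cC_0F-\cC F)_i=m^{-1/2}\sum_j\partial^*_{ij}(F_j-\E_iF_j).$$
For centered functions $f_j$ of a standard Gaussian vector, integration by parts and the Poincar\'e inequality give
$$\E\Big(\sum_j\partial_j^*f_j\Big)^2=\sum_j\E f_j^2+\sum_{j,l}\E[\partial_jf_l\,\partial_lf_j]\le2\sum_{j,l}\E(\partial_lf_j)^2 .$$
We apply this to the $i$-th row of $g$, and sum over $i$ and over the columns of $F$. If $F$ has pure Hermite degree $p$ in $g$, the result is $\tn{(\cC_0-\cC)F}^2\le(2p/m)\tn F^2$. The same holds for $\cD_0-\cD$.

Both differences raise the degree by exactly one. Their adjoints therefore map degree $p$ to degree $p-1$, with norm at most $\sqrt{2p/m}$. Summing over the mutually orthogonal degrees, we obtain
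$$\tn{AF-\cC F-\cD^*F}^2\le\frac8{m^2}\E\|\nabla F\|_F^2 ,$$
first for polynomials in $g$, and then for Lipschitz $F$ by density. The right side is $O(1/m)$ by Lemma~\ref{lem:basic}. The proof for $A\T$ is identical.
\end{proof}

\subsection{The Approximation Theorem}\label{ss:clt}

Let $a\sim N(0,I_m/m)$ be independent of $\omega$. Given $U$, the vector $U\T a$ is Gaussian with covariance $U\T U/m$, which may be far from $\Gamma(U)$. We show that its unconditional law is nevertheless close to $N(0,\Gamma(U))$.

\begin{theorem}\label{thm:clt}
For every admissible field $U$ indexed by samples, $\mathcal W_2\big(U\T a,\,N(0,\Gamma(U))\big)\to0$.
\end{theorem}

If the Lipschitz constant of $U$ were small, this would follow from (F1) as in Step 5 below. A basic field can have a Lipschitz constant of order one, because of a few dominant directions in task space. We freeze the products in those directions, and use exchangeability to show that the frozen values do not affect the mean Gram matrix.

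\begin{proof}
Replacing $U$ by $U'$ moves each of the two laws by at most $\tn{U-U'}$ in $\mathcal W_2$. For the Gaussian laws, use the coupling with joint covariance $\Gamma([U,U'])$. So we may assume that $U$ is basic.

Fix $\epsilon\in(0,1/2)$. Below, the constants $C$ do not depend on $\epsilon$, and $o_\epsilon$ denotes a quantity whose upper limit in $n$ tends to $0$ with $\epsilon$. Let $\bar M_sF_s$, $s=1,\dots,p$, be the products formed in steps (a) and (b) of the construction of $U$, in order.

\emph{Step 1: choosing a scale.} Let $d(u)$ be the total number of eigenvalues of $\Gamma(F_1),\dots,\Gamma(F_p)$ that exceed $u$. Then $\int_0^\infty d(u)\,du=\sum_s\tr\Gamma(F_s)\le C$. Since $1/u$ is not integrable at $0$, there is $u_0(\epsilon)>0$ such that, for each $n$, some $u\in[u_0,\epsilon^2]$ satisfies
\begin{equation}\label{eq:scale}
u\,d(u)\le\epsilon^2 .
\end{equation}
Fix this $u$. Then $d=d(u)$ is bounded in $n$. Let the columns of $V_s$ be orthonormal eigenvectors of $\Gamma(F_s)$ for the eigenvalues above $u$, and let $\Pi_s=I-V_sV_s\T$.

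\emph{Step 2: the dominant parts lie near one orbit.} Let $L=(\bar M_sF_sV_s)_{s\le p}$. It attaches a vector of dimension at most $d$ to each sample and to each feature. By Lemma~\ref{lem:basic}, $L$ is equivariant and $C$-Lipschitz, and $\|L\|_F\le C\sqrt m$.

The vectors attached to the samples therefore have a common law with a bounded second moment. By Gaussian concentration, its fourth moment is bounded too. The average of a $1$-Lipschitz function over these vectors has variance $O(1/m)$. Since $d$ is bounded, their empirical distribution approaches their common law in $\mathcal W_2$, in mean square. The same holds for the features.

Consequently, an independent copy $L'$ satisfies $\E\min_{\pi\in\mathfrak S}\|L-\pi L'\|_F^2=o(m)$. Fix a value of $L'$ for which this bound holds. Round its entries to multiples of $\epsilon/\sqrt d$, and let $\cL$ be the $\mathfrak S$-orbit of the result. (If $d=0$, then $\cL$ is a single point.) If $l(\omega)$ is the point of $\cL$ nearest to $L(\omega)$, then
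\begin{equation}\label{eq:orbit}
\frac1m\E\|L-l(\omega)\|_F^2=o_\epsilon,\qquad\log|\cL|\le Cmd\log(1/\epsilon).
\end{equation}
The second bound counts, by volume, the grid points in a ball of radius $C\sqrt m$ in a space of dimension of order $md$.

\emph{Step 3: freezing the dominant parts.} For a fixed $l=(l_s)_s\in\cL$, repeat the construction of $U$ with the $s$-th product replaced by
$$l_sV_s\T+\bar M_s\,\mathcal P_s(F_s^l\Pi_s).$$
Here $F^l$ denotes the new version of a matrix $F$ in the construction, and $\mathcal P_s$ is the Frobenius projection onto
$$\mathcal B_s=\{N:\|N\|_{op}\le K_s\sqrt{um}\}.$$
The constants $K_s$ are chosen in Step 4 and do not depend on $\epsilon$.

By induction, $\|F^l\|_F\le C\sqrt m$, and $F^l$ is $C\sqrt u$-Lipschitz in $\omega$. Indeed, $\bar M_s$ is $m^{-1/2}$-Lipschitz and now multiplies a matrix in $\mathcal B_s$. For $F_s^l$, the constant depends only on $K_1,\dots,K_{s-1}$ and on the original construction. We also have $F^{\pi l}(\pi\omega)=\pi F^l(\omega)$ for $\pi\in\mathfrak S$. Since $\cL$ is one orbit, \emph{$\Gamma(F^l)$ does not depend on $l$.}

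If $f_l$, $l\in\cL$, are $C\sqrt u$-Lipschitz functions of $\omega$, then (\ref{eq:scale}) and (\ref{eq:orbit}) give
\begin{equation}\label{eq:max}
\E\max_l|f_l-\E f_l|\le C\sqrt{u\log(2|\cL|)}\le C\sqrt{\epsilon m}.
\end{equation}
Let $F^\#(\omega)=F^{l(\omega)}(\omega)$. Apply (\ref{eq:max}) to $f_l=\langle\Phi,(F^l)\T F^l\rangle/\sqrt m$, for each fixed $\Phi$ with $\|\Phi\|_{op}\le1$. By duality,
\begin{equation}\label{eq:gram}
\|\Gamma(F^\#)-\Gamma(F^l)\|_*\le C\sqrt\epsilon .
\end{equation}

\emph{Step 4: freezing changes little.} We show by induction along the construction that $\tn{F-F^\#}=o_\epsilon$. Steps of kind (c) preserve this bound. For the $s$-th product, we have $\bar M_sF_s=L_sV_s\T+\bar M_sF_s\Pi_s$. In view of (\ref{eq:orbit}), it suffices to prove
\begin{equation}\label{eq:clip}
\frac1m\E\dist(F_s^\#\Pi_s,\mathcal B_s)^2=o_\epsilon .
\end{equation}

Fix $l$, and let $N=\E F_s^l\Pi_s$. Then $N\T N/m\preceq\Pi_s\Gamma(F_s^l)\Pi_s$, while $\Pi_s\Gamma(F_s)\Pi_s\preceq uI$. So the singular values $\sigma_i$ of $N/\sqrt m$ satisfy
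$$\sum_i(\sigma_i-\sqrt u)_+^2\le\sum_i(\sigma_i^2-u)_+\le\|\Gamma(F_s^l)-\Gamma(F_s)\|_*=o_\epsilon,$$
where the last step uses (\ref{eq:gram}) and the induction hypothesis. Thus $N$ is within $o_\epsilon\sqrt m$ of a matrix of operator norm at most $\sqrt{um}$.

The matrix $F_s^l\Pi_s-N$ is centered and $C\sqrt u$-Lipschitz, and has $O(m)$ rows and columns. A union bound over nets of the two unit spheres shows that its operator norm is at most $C'\sqrt{um}$ with probability at least $1-e^{-m}$. Take $K_s=1+C'$. Then $\E\dist(F_s^l\Pi_s,\mathcal B_s)=o_\epsilon\sqrt m$, uniformly in $l$.

This distance is a $C\sqrt u$-Lipschitz function of $\omega$, so (\ref{eq:max}) gives the same bound with $l(\omega)$ in place of $l$. The distance never exceeds $C\sqrt m$, and (\ref{eq:clip}) follows.

\emph{Step 5: the information bound.} Let $y=(U^\#)\T a$, and let $g\sim N(0,\Gamma(U^\#))$ be independent of $(\omega,a)$. Put $y_t=\sqrt t\,y+\sqrt{1-t}\,g$. Let $\varphi$ be smooth with $\|\nabla^2\varphi\|_{op}\le1$. Gaussian interpolation, conditionally on $\omega$, gives
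$$\E\varphi(y)-\E\varphi(g)=\frac12\int_0^1\E\Big\langle\nabla^2\varphi(y_t),\frac1m(U^\#)\T U^\#-\Gamma(U^\#)\Big\rangle dt .$$
By (\ref{eq:gram}), the integrand is within $C\sqrt\epsilon$ of $\E f(\omega,l(\omega),y_t)$, where
$$f(\omega,l,v)=\Big\langle\nabla^2\varphi(v),\frac1m(U^l)\T U^l-\Gamma(U^l)\Big\rangle .$$
For fixed $(l,v)$, this function of $\omega$ is centered and $C\sqrt{u/m}$-Lipschitz.

The vectors $y$ and $g$ have the same covariance, which has rank $O(m)$. The data processing inequality and the capacity bound for the Gaussian channel give
$$I\big(\omega;(l(\omega),y_t)\big)\le\log|\cL|+I(y;y_t)\le Cmd\log\frac1\epsilon+Cm\log\frac1{1-t}.$$
By (F1), (\ref{eq:scale}) and $u\le\epsilon^2$, we obtain $|\E\varphi(y)-\E\varphi(g)|\le C\sqrt\epsilon$.

Now (F2) gives $\mathcal W_1(y,g)\le C\epsilon^{1/4}$. Both $|y|$ and $|g|$ have fourth moments at most $C$, so H\"older's inequality gives $\mathcal W_2(y,g)=o_\epsilon$. Finally, $\tn{U-U^\#}=o_\epsilon$ by Step 4. Letting $\epsilon\to0$ completes the proof.
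\end{proof}

\begin{remark}
Exchangeable rows of bounded norm would not be enough. Let $k=m$, and let the rows of $U$ be independent uniformly chosen signed coordinate vectors. Then a constant fraction of the coordinates of $U\T a$ are zero, so its law stays away from $N(0,I/k)$.
\end{remark}

\begin{corollary}\label{cor:rows}
Let $U$ be admissible and indexed by samples, and let $g\sim N(0,\Gamma(U))$ be independent of $x$. Then
$$\frac1n\sum_j\mathcal W_2\big((x_j,(\cD U)_j),(x,g)\big)^2\to0 .$$
\end{corollary}

\begin{proof}
The vector $(\widetilde\E^jU)\T a_j$ is independent of $x_j$, and is within $\tn{U-\widetilde\E^jU}$ of $(\cD U)_j$ in $L^2$. It has the law of $(\widetilde\E^jU)\T a$, which is within the same distance of $U\T a$. Apply (\ref{eq:influence}) and Theorem~\ref{thm:clt}.
\end{proof}

\section{The Exact Behavior of the Solution to (\ref{eq:problem})}\label{s:main}

Fix a solution $(\Sigma,S)$. By (\ref{eq:firm}), the maps $\eta$ and $e$ are $O(1)$-Lipschitz. We first analyze one application of $e$. Part (c) of the following lemma identifies the Onsager correction of AMP.

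\begin{lemma}\label{lem:step}
Let $U\in\R^{m\times k}$ be admissible with $\|\Gamma(U)-\Sigma\|_*\to0$, and let $F$ have rows $e(x_j,(\cD U)_j)$. Then
\begin{itemize}
\item[(a)] $\frac1n\sum_j\mathcal W_2\big((x_j,F_j),(x,e(x,h))\big)^2\to0$;
\item[(b)] $\|\Gamma(F)-(\Sigma-\Sigma_0)\|_*\to0$;
\item[(c)] $\cD^*F\approx U(I-S)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:rows} and (F3). Part (b) follows from (a) and the first state equation.

For (c), define $\theta(v,N)=\E_a[a\,e(v,N\T a)\T]$ for $v\in\R^k$ and $N\in\R^{m\times k}$. The coordinates of $\sqrt m\,a$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\theta(v,N)-\theta(v',N')\|_F\le Cm^{-1/2}|v-v'|+Cm^{-1}\|N-N'\|_F .$$
Hence the equivariant map $\Theta(X,U)=\sum_j\theta(x_j,U)$ is $O(1)$-Lipschitz, and it vanishes at $0$. By (\ref{eq:ops}) and (\ref{eq:influence}),
$$\cD^*F=\sum_j\theta(x_j,\E^jU)\approx\Theta(X,U).$$
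It follows that $T=\cD^*F-U(I-S)$ is admissible.

Apply Corollary~\ref{cor:rows} to the field $[U,T]$. It provides a jointly Gaussian pair $(h,g)$, independent of $x$, with covariance $\Gamma([U,T])$. By (F3), we can change $h$ by $o(1)$ in $L^2$, keeping the pair jointly Gaussian, so that its covariance is exactly $\Sigma$. Regressing $g$ on $h$ shows that $\E\langle g,e(x,h)\rangle=\E\langle g,Bh\rangle$. By the second state equation,
$$(T,\cD^*F)=(\cD T,F)=\frac1\delta\E\langle g,e(x,h)\rangle+o(1)=\E\langle g,(I-S)h\rangle+o(1)=(T,U(I-S))+o(1).$$
This says that $\tn T^2\to0$.
\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $(\Sigma,S)$ be any solution of the state equations. Let $\varphi:\R^{2k}\to\R$ be any sequence of functions with $|\varphi(v)-\varphi(v')|\le C(1+|v|+|v'|)|v-v'|$. Then the rows $\hat w_j$ of $\widehat W$ satisfy
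$$\frac1n\sum_{j=1}^n\varphi(x_j,\hat w_j)-\E\,\varphi\big(x,\eta(x+h)\big)\to0\quad\text{in probability},$$
where $h\sim N(0,\Sigma)$ is independent of $x$. In particular,
$$\frac1n\|\widehat W-X\|_F^2-\delta\tr(\Sigma-\Sigma_0)\to0\quad\text{in probability}.$$
\end{theorem}

\begin{proof}
Let $e$ act row by row. Start from $F^0=e(X,\Xi_3\Sigma^{1/2})$ and $R^0=Z-\bar AF^0$, and iterate
\begin{equation}\label{eq:amp}
H^t=\bar A\T R^t+F^t,\qquad F^{t+1}=e(X,H^t),\qquad R^{t+1}=Z-\bar AF^{t+1}+R^t(I-S).
\end{equation}
For each fixed $t$, these fields are admissible.

We first show by induction that
\begin{equation}\label{eq:ind}
R^t\approx Z-\cC F^t,\qquad\|\Gamma(F^t)-(\Sigma-\Sigma_0)\|_*\to0 .
\end{equation}
For $t=0$, this follows from Lemma~\ref{lem:split}, from $\cD^*F^0=0$, and from the first state equation. Assume it for $t$. Since $\cC^*Z=0$ and $\cC^*\cC F^t\approx F^t$, we have $\|\Gamma(R^t)-\Sigma\|_*\to0$ and $\cC^*R^t\approx-F^t$. Lemma~\ref{lem:split}, followed by Lemma~\ref{lem:step}(c) with $U=R^t$, gives
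\begin{equation}\label{eq:onsager}
H^t\approx\cD R^t,\qquad\cD^*F^{t+1}\approx R^t(I-S).
\end{equation}
Hence $\bar AF^{t+1}\approx\cC F^{t+1}+R^t(I-S)$. Together with Lemma~\ref{lem:step}(b), this proves (\ref{eq:ind}) for $t+1$.

Next, we show that the iteration converges. For $t\ge1$, put $\Delta F=F^{t+1}-F^t$ and $\Delta R=R^t-R^{t-1}$. By (\ref{eq:firm}) and (\ref{eq:onsager}),
$$(\Delta F,\Delta F\,S)\le(\cD\Delta R\,S,\Delta F)+o(1)=(\Delta R\,S,\Delta R(I-S))+o(1)\le(1-s_0)(\Delta R,\Delta R\,S)+o(1).$$
By (\ref{eq:ind}), $\Delta R\approx-\cC(F^t-F^{t-1})$. Since $\|\cC\|\le1$, we obtain
$$\tn{(F^{t+1}-F^t)S^{1/2}}^2\le(1-s_0)\tn{(F^t-F^{t-1})S^{1/2}}^2+o(1).$$
Therefore, with a constant independent of $t$,
\begin{equation}\label{eq:cauchy}
\limsup_n\big(\tn{F^{t+1}-F^t}+\tn{R^{t+1}-R^t}\big)\le C(1-s_0)^{t/2}.
\end{equation}

Let $W^{t+1}=X+F^{t+1}$. By the definition of $\eta$, the rows of $(H^t-F^{t+1})S$ are subgradients of $r$ at the rows of $W^{t+1}$. When $\bar A=A$, (\ref{eq:amp}) shows that the objective in (\ref{eq:problem}) has the following subgradient at $W^{t+1}$:
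$$(H^t-F^{t+1})S-A\T(Z-AF^{t+1})=(F^t-F^{t+1})S-A\T(R^{t+1}-R^t).$$
By (A3), the objective is strongly convex with a constant modulus, with probability tending to one. For $\delta>1$, this uses the standard lower bound on the least singular value of $A$. By (\ref{eq:cauchy}), $\|\widehat W-W^{t+1}\|_F/\sqrt n\to0$ in probability as $n\to\infty$ and then $t\to\infty$.

It remains to prove the claim for $W^{t+1}$ with $t$ fixed. The average of $\varphi$ over the rows of a basic field is an $O(m^{-1/2})$-Lipschitz function of $\omega$, so it concentrates around its mean. By the Cauchy--Schwarz inequality, concentration extends to admissible fields. For $[X,W^{t+1}]$, the mean is $\E\varphi(x,\eta(x+h))+o(1)$ by (\ref{eq:onsager}) and Lemma~\ref{lem:step}(a). Taking $\varphi(x,w)=|w-x|^2$ gives the last statement.
\end{proof}

\section{Performance under Different Values of $q$}\label{s:q}

In this section $k\to\infty$ with $k=O(n)$. The rows follow (\ref{eq:slab}) with $0<\rho<1$, and $\Sigma_0=\sigma^2I/k$ with $\sigma>0$. The \emph{risk} is the limit in probability of $\|\widehat W-X\|_F^2/n$.

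\subsection{Reduction to Scalar Equations}

Let $\sX\sim P$ and $\sG\sim N(0,1)$ be independent. We write $\langle\cdot\rangle$ and $\|\cdot\|_q$ for the mean and the $L^q$ norm over $(\sX,\sG)$. For $s,s'\in(0,1]$ and a random variable $V\in L^2$, define
\begin{equation}\label{eq:proxL}
\eta(V)=\argmin_{W\in L^2}\ \frac s2{\rm Var}(W-V)+\frac{s'}2\langle W-V\rangle^2+\lambda\|W\|_q+\frac\mu2\|W\|_2^2 .
\end{equation}
Let $\beta\sim{\rm Bernoulli}(\rho)$ and $\zeta\sim N(0,1)$ be independent. They are held fixed when $\eta$ is applied, and $\E$ averages over them. For $\tau\ge\sigma$ and $\tau'\ge0$, put $e=\eta(\beta\sX+\tau\sG+\tau'\zeta)-\beta\sX$.

\begin{theorem}\label{thm:scalar}
Let $r$ be given by (\ref{eq:lq}) with fixed $q\in[1,\infty]$, $\lambda\ge0$ and $\mu$ as in (A3). The system
\begin{equation}\label{eq:four}
\begin{aligned}
\delta(\tau^2-\sigma^2)&=\E\big[\langle e^2\rangle-\langle e\rangle^2\big],&\qquad\delta\tau(1-s)&=\E\langle\sG e\rangle,\\
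\delta\tau'^2&=\E\big[\langle e\rangle^2\big],&\delta\tau'(1-s')&=\E\big[\zeta\langle e\rangle\big]
\end{aligned}
\end{equation}
has a solution. For every solution, the risk equals $\delta(\tau^2+\tau'^2-\sigma^2)$. If $P$ is symmetric, there is a solution with $\tau'=0$ and $s'=s$.
\end{theorem}

\begin{proof}
Let $J=\mathbf 1\mathbf 1\T/k$, $S=s(I-J)+s'J$ and $\Sigma=\tau^2I/k+\tau'^2J$. Then $h$ has coordinates $(\tau\sG_a+\tau'\zeta)/\sqrt k$, with i.i.d.\ standard normal $\sG_a$. Identify $w\in\R^k$ with the random variable $\sqrt k\,w$ on the uniform $k$-point space. On this space, (\ref{eq:proxL}) is the map $\eta$ of Section~\ref{s:model}.

On any probability space, conditioning $W$ on $V$ does not increase the objective in (\ref{eq:proxL}). So $\eta(V)$ is a function of $V$, and this function depends only on the law of $V$. Also, $\eta$ is Lipschitz on $L^2$ and continuous in $(s,s')$. The empirical law of $(\sX_a,\sG_a)_{a\le k}$ converges to the law of $(\sX,\sG)$ in $\mathcal W_2$, in mean square. By coupling the two laws, we see that the $k$-point versions of the right sides of (\ref{eq:four}) converge to those displayed, locally uniformly in the parameters.

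By permutation symmetry, $\E[ee\T]$ and $B$ are combinations of $I-J$ and $J$. Take the traces of $\E[ee\T]$ and of $B\Sigma=\E[eh\T]$ against these two projections. This shows that $(\Sigma,S)$ is a solution of the state equations whenever (\ref{eq:four}) holds; if $\tau'=0$, we also use that $\|B\|_{op}$ is bounded. Theorem~\ref{thm:main} gives the risk.

Conversely, Lemma~\ref{lem:exist} provides exact solutions in the span of $I$ and $J$. By the same traces, every limit point of their parameters solves (\ref{eq:four}). If $P$ is symmetric, apply the lemma with the group of signed permutations, which forces $\Sigma$ and $S$ to be multiples of $I$.
\end{proof}

The second line of (\ref{eq:four}) describes an error component common to all tasks. It is the new feature for asymmetric laws, such as the uniform law on $[0,1]$ used in~\cite{WLY}.

From now on, $P$ is symmetric with variance one. We define the \emph{optimally tuned risk} $\mathcal E_q$ as the infimum of the risk over $\lambda,\mu>0$. We take $\tau'=0$ and $s'=s$. Then $\langle e\rangle=0$ by symmetry, and $\eta$ is the proximal map of $\gamma\|\cdot\|_q+\frac\nu2\|\cdot\|_2^2$, where $\gamma=\lambda/s$ and $\nu=\mu/s$. This is $(1+\nu)^{-1}$ times the proximal map of $\gamma\|\cdot\|_q$.

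Put $M=\E\langle e^2\rangle/\tau^2$ and $b=\E\langle\sG e\rangle/\tau$. Monotonicity of $\eta$ gives $b\ge0$. By Theorem~\ref{thm:scalar}, with $s=1-b/\delta$, the attainable risks are exactly the numbers $\delta(\tau^2-\sigma^2)$ for which some $\gamma,\nu>0$ satisfy
\begin{equation}\label{eq:tuned}
\delta(1-\sigma^2/\tau^2)=M(\tau,\gamma,\nu),\qquad b(\tau,\gamma,\nu)<\delta .
\end{equation}

\subsection{Optimality of $q=2$ for Gaussian Coefficients}

Define
$$M_*(\tau)=1-\Big(1-\rho+\frac{\rho\tau}{\sqrt{1+\tau^2}}\Big)^2 .$$
This function decreases from $2\rho-\rho^2$ to $0$. Hence $\delta(1-\sigma^2/\tau^2)=M_*(\tau)$ has a unique root $\tau_*>\sigma$.

\begin{theorem}\label{thm:two}
For every symmetric $P$ of variance one, $\mathcal E_2=\delta(\tau_*^2-\sigma^2)$. If $P=N(0,1)$, then every sequence of penalties that satisfies (A3) and is invariant under signed permutations has
$$\frac1n\|\widehat W-X\|_F^2\ge\mathcal E_2-o(1)\quad\text{in probability}.$$
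In particular, $q=2$ is minimax over $P$ among all such penalties, for every $\delta$, $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
Let $P=N(0,1)$. Lemma~\ref{lem:exist} gives an exact solution $\Sigma=\tau^2I/k$, $S=sI$. Let $g\sim N(0,I/k)$, $\tau_1=\sqrt{1+\tau^2}$ and $c(t)=\E\langle g,tg-\eta(tg)\rangle$. The map $v\mapsto v-\eta(v)$ is monotone, so $c(\tau)\le c:=c(\tau_1)$.

For a zero row, the Cauchy--Schwarz inequality gives $\E|\eta(\tau g)|^2\ge(\tau-c)_+^2$. For a nonzero row, write $x+h=\tau_1g$. The conditional mean of $x$ is $g/\tau_1$, so the mean squared error is
$$\frac{\tau^2}{\tau_1^2}+\E\Big|\eta(\tau_1g)-\frac g{\tau_1}\Big|^2\ge\frac{\tau^2}{\tau_1^2}+\Big(\frac{\tau^2}{\tau_1}-c\Big)^2 .$$
The combination of these two bounds with weights $1-\rho$ and $\rho$ is smallest at
$$c=\gamma(\tau):=\rho\tau^2/\tau_1+(1-\rho)\tau .$$
There it equals $\rho\tau^2/\tau_1^2+\rho(1-\rho)(\tau-\tau^2/\tau_1)^2=\tau^2M_*(\tau)$. The first state equation now gives $\delta(\tau^2-\sigma^2)\ge\tau^2M_*(\tau)$, that is, $\tau\ge\tau_*$. By Theorem~\ref{thm:main}, the error is at least $\delta(\tau_*^2-\sigma^2)-o(1)$.

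For $q=2$, we have $\eta(V)=(1+\nu)^{-1}(1-\gamma/\|V\|_2)_+V$, so $M$ and $b$ do not depend on $P$. Substituting $\gamma=\gamma(\tau)<\tau$ and $\nu=0$ gives $M=b=M_*(\tau)$. The function $\delta(1-\sigma^2/\tau^2)-M_*(\tau)$ changes sign at $\tau_*$, and $M_*(\tau_*)<\delta$. By continuity, (\ref{eq:tuned}) has solutions with $\tau\to\tau_*$ as $\nu\downarrow0$. This matches the lower bound.
\end{proof}

\subsection{The Phase Transition for General $q$}

Let $1<q<\infty$, and let $P$ have finite moments of all orders. Put $\mathcal K=\{y\in L^2:\|y\|_{\bar q}\le1\}$, and define
\begin{equation}\label{eq:deltaq}
\kappa_q=\frac{\langle|\sX|^{2q-2}\rangle}{\|\sX\|_q^{2q-2}},\qquad
\delta_q=\rho+\min_{c\ge0}\Big\{\rho\kappa_qc^2+(1-\rho)\dist_{L^2}(\sG,c\mathcal K)^2\Big\}.
\end{equation}
The distribution enters only through the number $\kappa_q$. For $q=2$, we have $\delta_2=2\rho-\rho^2$.

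\begin{theorem}\label{thm:low}
If $\delta<\delta_q$, then $\liminf_{\sigma\to0}\mathcal E_q>0$. If $\delta>\delta_q$, then
$$\lim_{\sigma\to0}\frac{\mathcal E_q}{\sigma^2}=\frac{\delta\,\delta_q}{\delta-\delta_q}.$$
\end{theorem}

\begin{proof}
Write $\gamma=c\tau$ and $\nu=c'\tau$. We first let $\tau\to0$ with $(c,c')$ converging to a finite limit.

For a zero row, Moreau's decomposition gives $e/\tau\to\sG-y$, where $y$ is the projection of $\sG$ onto $c\mathcal K$. For a nonzero row, $D=e/\tau$ minimizes
$$\frac12\|D-\sG\|_2^2+c\,\frac{\|\sX+\tau D\|_q-\|\sX\|_q}\tau+c'\langle\sX D\rangle+\frac{c'\tau}2\|D\|_2^2 .$$
Let $\psi={\rm sgn}(\sX)|\sX|^{q-1}/\|\sX\|_q^{q-1}$ be the gradient of $\|\cdot\|_q$ at $\sX$, so that $\|\psi\|_2^2=\kappa_q$. By convexity, the objective is at least $\frac12\|D-\sG\|_2^2+\langle(c\psi+c'\sX)D\rangle$. This quadratic is minimized at $D_0=\sG-c\psi-c'\sX$. Since $D_0\in L^q$, the two functions differ by $o(1)$ at $D_0$. Therefore $\|D-D_0\|_2\to0$, and
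\begin{equation}\label{eq:limits}
M\to\rho\big(1+\|c\psi+c'\sX\|_2^2\big)+(1-\rho)\|\sG-y\|_2^2,\qquad b\to\rho+(1-\rho)\langle\sG(\sG-y)\rangle .
\end{equation}
As $\langle\psi\sX\rangle>0$, the limit of $M$ is at least $\delta_q$.

\emph{Lower bound.} Consider solutions of (\ref{eq:tuned}) along which $\sigma$ and the risk tend to $0$. Then $\tau\to0$ and $\rho\|D\|_2^2\le M<\delta$, so $W=\sX+\tau D\to\sX$ in $L^2$. Optimality of $W$ under rescaling gives
$$c\|W\|_q+c'\|W\|_2^2=\langle(\sG-D)W\rangle=O(1).$$
Thus $c$ and $c'$ are bounded, and (\ref{eq:limits}) yields $\delta(1-\sigma^2/\tau^2)\ge\delta_q-o(1)$. This is impossible if $\delta<\delta_q$. If $\delta>\delta_q$, it gives $\delta(\tau^2/\sigma^2-1)\ge\delta\delta_q/(\delta-\delta_q)-o(1)$.

\emph{Upper bound.} Let $\delta>\delta_q$, let $c$ be the minimizer in (\ref{eq:deltaq}), and take $c'=\tau$. We have $c>0$, because the distance in (\ref{eq:deltaq}) decreases linearly near $c=0$. The function $t\mapsto\rho\kappa_qt^2c^2+(1-\rho)\|\sG-ty\|_2^2$ is minimized at $t=1$, so
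$$\rho\kappa_qc^2=(1-\rho)\langle y(\sG-y)\rangle .$$
Both limits in (\ref{eq:limits}) therefore equal $\delta_q<\delta$. For small $\sigma$, the intermediate value theorem gives a solution of (\ref{eq:tuned}) with $\sigma\le\tau\le C\sigma$. It satisfies $\tau^2/\sigma^2\to\delta/(\delta-\delta_q)$, which matches the lower bound.
\end{proof}

At low noise, the values of $q$ for which recovery succeeds are thus ranked by $\delta_q$. A single moment of $P$ gives a direction in which to move from $q=2$.

\begin{corollary}\label{cor:side}
Let $\delta>2\rho-\rho^2$, and put $\Delta=\langle\sX^2\log|\sX|\rangle-\langle\sG^2\log|\sG|\rangle$. If $\Delta>0$, then every $q<2$ close enough to $2$ has $\delta_q<\delta_2$, and $\mathcal E_q<\mathcal E_2$ for all small $\sigma$. If $\Delta<0$, the same holds for $q>2$.
\end{corollary}

\begin{proof}
In (\ref{eq:deltaq}), take $c=(1-\rho)\|\sG\|_{\bar q}$, so that $(1-\rho)\sG\in c\mathcal K$. This gives
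$$\delta_q\le\delta_2+\rho(1-\rho)^2\big(\kappa_q\|\sG\|_{\bar q}^2-1\big).$$
At $q=2$, the function $\kappa_q\|\sG\|_{\bar q}^2$ has value $1$ and derivative $\Delta$. Apply Theorem~\ref{thm:low}.
\end{proof}

For the Gaussian law, $\langle\sG^2\log|\sG|\rangle\approx0.365$. The corresponding value is about $0.576$ for the Laplace law and about $0.216$ for the centered uniform law.

\section{Conclusion}

We have described row-penalized multi-task regression exactly when the number of tasks is proportional to the dimension.

First, the state equations remain valid in this regime for every convex row penalty, although the empirical Gram matrices no longer concentrate. The proof replaces their concentration by a bound on the information carried by one Gaussian combination of the rows.

Second, the equations provide the distribution-specific comparison asked for in~\cite{WLY}. For Gaussian coefficients, $q=2$ is optimal among symmetric convex row penalties, and it is minimax over symmetric laws. At low noise and above its phase transition, it is beaten by another $q$ whenever the moment in Corollary~\ref{cor:side} differs from its Gaussian value.

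It remains open to remove the ridge term when $\delta\le1$, to obtain rates of convergence, and to treat non-Gaussian designs and $k/n\to\infty$.

\end{document}
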